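\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{The isotopy classes of Laplacian eigenfunction embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first $m$ nonconstant Laplacian eigenfunctions of a closed, connected Riemannian manifold $M$ embed it in $\R^m$ once $m$ is large. We ask which embeddings arise in this way as the metric varies. If $\dim M\ge3$, we show that every smooth embedding of $M$ in $\R^m$, in any codimension, is isotopic to such an eigenfunction map. We also show that every closed surface has a metric for which the first three eigenfunctions, or the first four in the nonorientable case, give an embedding. Thus, in every dimension, the least number of eigenfunctions that can embed $M$ is the least number of smooth functions that can. The isotopy statement fails for surfaces: a torus of maximal embedding dimension three has an unknotted image.
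\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $M$ be a closed, connected smooth manifold of dimension $n\ge1$. A Riemannian metric $g$ determines the Laplacian $\Delta=-\dv\operatorname{grad}$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\dotsb$. Each orthonormal basis $\{\varphi_j\}$ of real eigenfunctions gives the \emph{eigenfunction maps}
\begin{equation}
\Phi^m:M\longrightarrow\R^m,\qquad x\longmapsto(\varphi_1(x),\dotsc,\varphi_m(x)).
\end{equation}
Up to a scaling of the coordinates, these are the eigenmaps and diffusion maps of data analysis \cite{bn,cl}, and the truncations of the spectral embedding of B\'erard, Besson, and Gallot \cite{bbg}. Following Bates \cite{bates}, the \emph{embedding dimension} of $(M,g)$ is the least $m$ such that some basis makes $\Phi^m$ an embedding. The \emph{maximal embedding dimension} is the least $m$ such that every basis does.

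Using the local charts of Jones, Maggioni, and Schul \cite{jms}, Bates bounded both numbers in terms of dimension, Ricci curvature, injectivity radius, and volume. Portegies \cite{portegies} obtained almost isometric embeddings under the same hypotheses; see \cite{ls,tewodrose} for surveys. These upper bounds are geometric. Topology supplies an obvious lower bound, namely the least $m$ for which $M$ embeds smoothly in $\R^m$. We denote it by $e(M)$, and recall that $e(M)\le2n$ by Whitney's theorem. Does topology force anything more? And can an eigenfunction embedding be knotted?

One has reason to expect restrictions. The first eigenfunctions obey the maximum principle and Courant's nodal domain theorem, and they must all come from one operator. On the other hand, for $n\ge3$, Colin de Verdi\`ere \cite{cdv} showed that finitely many eigenvalues can be prescribed. Enciso and Peralta-Salas \cite{eps} prescribed the nodal set of $\varphi_1$, and disjoint components of the nodal sets of $\varphi_1,\dotsc,\varphi_m$. With Hartley \cite{ehps}, they realized any knot in a $3$-manifold as a component of the zero set of a complex first eigenfunction. Agrachev, Da Ponte, Lerario, and Testa \cite{adlt} study the flexibility of eigenfunctions under variations of the metric. To our knowledge, no earlier result prescribes the isotopy class of $\Phi^m$ or determines the least embedding dimension of a general manifold.

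We now state our results. Two embeddings are \emph{isotopic} if they are joined by a smooth path of embeddings.

\begin{theorem}[Realization of isotopy classes]\label{T:main}
Let $n\ge3$, and let $F:M\to\R^m$ be a smooth embedding. There is a smooth metric on $M$ with $\lambda_1<\dotsb<\lambda_m<\lambda_{m+1}$ such that, for a suitable choice of signs of the eigenfunctions, $\Phi^m$ is an embedding isotopic to $F$.
\end{theorem}

\begin{theorem}[Surfaces]\label{T:surfaces}
Let $n=2$. Put $m=3$ if $M$ is orientable and $m=4$ otherwise. There is a smooth metric on $M$ with $\lambda_m<\lambda_{m+1}$ such that $\Phi^m$ is an embedding.
\end{theorem}

When $\lambda_m<\lambda_{m+1}$, the span of $\varphi_1,\dotsc,\varphi_m$ is independent of the basis and varies continuously with the metric. Since a circle is embedded by $\Phi^2$, the two theorems answer our first question in all dimensions.

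\begin{corollary}[Least embedding dimension]
The minimum over all metrics of the embedding dimension of $M$ equals $e(M)$. The same holds for the maximal embedding dimension, and both minima are attained on a nonempty open set of metrics.
\end{corollary}

The hypothesis $n\ge3$ cannot be dropped from Theorem \ref{T:main}.

\begin{theorem}[Tori are unknotted]\label{T:torus}
If a Riemannian $2$-torus has maximal embedding dimension $3$, then its image under $\Phi^3$ is unknotted.
\end{theorem}

\subsection{Outline of the construction}

Write $\Lambda=\operatorname{diag}(\lambda_1,\dotsc,\lambda_m)$. The equation $\Delta\Phi^m=\Lambda\Phi^m$ describes a membrane in $\R^m$ under a load whose direction at $x$ must be $\Lambda x$. We first free this direction by attaching masses to $M$ with springs. A mass on a spring responds to $\lambda$ by a factor $\lambda/(1-s\lambda)$, and different values of $s$ produce an open cone of loads. This lets us thicken a curve in $\R^m$ into an embedding in any isotopy class. We then pass to finitely many springs, which appear in $\R^m$ as segments. We push the other sheets of $M$ off these segments, and replace each spring by a thin finger of $M$ itself.

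Several ingredients are borrowed. Cylinders on which the low eigenfunctions depend on one variable appear in \cite{eps} and in the stretched torus of \cite{bates}. Frequency-dependent effective masses are familiar from \cite{mw}, and the passage between a medium and many small scatterers from \cite{foldy}. We also use neutral inclusions and laminates \cite{milton} and, for surfaces, thin handles \cite{cf}. The main work is to keep the eigenfunction map an embedding inside the small regions where these constructions degenerate.

\subsection{Examples: tori, three-manifolds, and knotted spheres}

The flat $n$-torus with side lengths $a,\dotsc,a,b$, where $a<b$, has embedding dimension $2(\lceil b/a\rceil+n-2)\ge2n$ \cite{bates}. Since $T^n$ embeds as a hypersurface, another metric brings this down to $n+1$. By Wall's theorem \cite{wall}, every closed $3$-manifold has a metric of maximal embedding dimension at most $5$. For $n\ge3$, every smooth knot $S^n\subset\R^{n+2}$ is realized, up to isotopy, by the first $n+2$ eigenfunctions of a metric on $S^n$.

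Isotopy cannot be replaced by uniform approximation in Theorem \ref{T:main}, because $\varphi_1$ has no positive local minimum.

\section{Proof of Theorem \ref{T:main}}

A \emph{conductivity} $A$ is a positive definite symmetric form on covectors with values in densities. It defines the energy $\int A(du,du)$ and the operator $Lu=-\dv(A\,du)$. A metric has conductivity $A_g=g^{-1}dV_g$. As $n\ge3$, each smooth conductivity comes from a unique metric, whose volume density is $dV_A=(\det A)^{1/(n-2)}dx$.

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
G_s(\lambda):=\frac{\lambda}{1-s\lambda}.
\]
If $\lambda_1,\dotsc,\lambda_m\in(0,1)$ are distinct, then the vectors $(G_s(\lambda_j))_{j}$ for any $m$ distinct values $s\in[0,1]$ form a basis of $\R^m$, since they are the columns of a Cauchy matrix. We use standard elliptic estimates as in \cite{gt}.

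\subsection{A model with frequency-dependent mass}

The topological input is the following classical fact.

\begin{theorem}[Embedded rearrangement; see {\cite[Lemma 3.12, Theorems 4.7 and 4.9]{bp}}]\label{T:rearrange}
Every embedding of a closed manifold in $\R^m$ is isotopic to one whose first coordinate is a Morse function in which each critical point lies below all critical points of greater index.
\end{theorem}

Only points of different indices are reordered, so codimension one is allowed. Indeed, the descending membrane of a point of index $k$ and the ascending membrane of a point of index $l>k$ meet a level hyperplane in dimensions $k$ and $n-l$, and $k+n-l<m-1$.

\begin{proposition}\label{P:model}
After an isotopy of $F$, there are a smooth conductivity $A$, numbers $0<\lambda_1<\dotsb<\lambda_m<1$, and finitely many $t_k\in(0,1)$ and smooth densities $\rho_k\ge0$ with $\sum\rho_k>0$, such that the following hold for $T(\lambda):=L-\sum_kG_{t_k}(\lambda)\rho_k$.
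\begin{enumerate}
\item[(a)] $T(\lambda_j)F_j=0$ for $1\le j\le m$.
\item[(b)] $T(\lambda_m)$ has at most $m+1$ nonpositive eigenvalues.
\item[(c)] $G_{t_k}(\Lambda)F(x)\notin dF(T_xM)$ for all $x\in\supp\rho_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a cone.} Put $\nu_j=j(j+1)$, and define $\lambda_j\in(0,1)$ by $\sum_{k=1}^mG_{k/m}(\lambda_j)=\nu_j$. Then $(\nu_j)_j$ lies in the open cone $\mathcal C$ generated by the basis $(G_{k/m}(\lambda_j))_j$, $1\le k\le m$. The Legendre polynomials satisfy
\begin{equation}\label{E:legendre}
-((1-t^2)P_j')'=\nu_jP_j,
\end{equation}
and $(P_j'/P_j)(\pm1)=\pm\nu_j/2$. Choose $t_0<1$ so that the zeros of $P_1,\dotsc,P_m$ lie in $(-t_0,t_0)$ and
\begin{equation}\label{E:cone}
\operatorname{sign}(t)\,\bigl(P_j'(t)/P_j(t)\bigr)_j\in\mathcal C\qquad(t_0\le|t|\le1).
\end{equation}

Fix $t_*\in(t_0,1)$. By Theorem \ref{T:rearrange} and a reparametrization of the first axis, we may assume that $h=F_1$ is Morse with values in $(-1,1)$, that its critical points of index $0$ and $1$ lie below $-t_*$, and that the others lie above $t_*$. Then $\{h\le0\}$ is a connected $1$-handlebody. Since $n\ge3$, its boundary $\Sigma=h^{-1}(0)$ is connected.

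Put $\gamma_1(t)=P_1(t)=t$. For $j\ge2$, obtain $\gamma_j$ by adding to $P_j$ a small multiple of an independent solution of \eqref{E:legendre}. This moves every zero, so we can arrange that no two $\gamma_j$ have a common zero in $h(M)$. On $h(M)$, each $\gamma_j$ still has exactly $j$ zeros, all in $(-t_0,t_0)$, and \eqref{E:cone} holds for the $\gamma_j$.

\emph{Step 2: the conductivity.} Choose a metric $g_0$ equal to $dt^2+g_\Sigma$ on $h^{-1}[-t_*,t_*]=\Sigma\times[-t_*,t_*]$ and satisfying $h\Delta h>0$ at the critical points. This is possible because $h$ has no positive local minimum and no negative local maximum. Let $A_0=e^{-\zeta(h)}A_{g_0}$, where $\zeta$ is even, zero on $[0,t_0]$, nondecreasing on $[0,1]$, and has large derivative on $[t_*,1]$. Then
\[
L_0h=e^{-\zeta(h)}\bigl(\Delta h+\zeta'(h)|dh|^2\bigr)\,dV_{g_0}
\]
vanishes where $|h|\le t_0$. Moreover $hL_0h\ge0$, with strict inequality at the critical points. Obtain $A$ from $(1-h^2)A_0$ by adding $Kg_\Sigma^{-1}dV_{g_0}$ on $\Sigma\times[-t_0,t_0]$, cut off inside $\Sigma\times(-t_*,t_*)$. The constant $K$ is chosen in Step 3; the added term does not act on functions of $h$. By \eqref{E:legendre},
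\[
L(\gamma_j(h))=q_j\gamma_j(h),\qquad q_j:=\nu_jA_0(dh,dh)+(1-h^2)\frac{\gamma_j'(h)}{\gamma_j(h)}L_0h .
\]
The $q_j$ are smooth, and $(q_j(x))_j\in\mathcal C$ for every $x$ by \eqref{E:cone}.

\emph{Step 3: counting eigenvalues.} The function $\phi=\gamma_m(h)$ has no zeros where $|h|\ge t_0$. Integrating by parts there gives
\[
\int_M\bigl(A(du,du)-q_mu^2\bigr)=\int_{|h|\ge t_0}\phi^2A\Bigl(d\frac u\phi,d\frac u\phi\Bigr)+\int_\Sigma a\bigl(u(x,\cdot)\bigr)\,dx+K\int_{|h|\le t_0}|\nabla_\Sigma u|^2,
\]
where
\[
a(w)=\int_{-t_0}^{t_0}\bigl((1-t^2)w'^2-\nu_mw^2\bigr)\,dt-\Bigl[(1-t^2)\frac{\gamma_m'}{\gamma_m}w^2\Bigr]_{-t_0}^{t_0}.
\]
The function $\gamma_m$ lies in the kernel of $a$ and has $m$ zeros. By Sturm's theorem, $a$ has exactly $m+1$ nonpositive eigenvalues. As $\Sigma$ is connected, for large $K$ the last two terms together also have exactly $m+1$ nonpositive eigenvalues on the cylinder. The first term is nonnegative, and it is positive for nonzero $u$ vanishing on the cylinder. Thus $L-q_m$ has at most $m+1$ nonpositive eigenvalues.

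\emph{Step 4: thickening the curve.} Let $\gamma=(\gamma_1,\dotsc,\gamma_m)$. By a partition of unity, choose covectors $\xi(t)$ with $\xi(t)\gamma'(t)=1$, and with $\xi=dx_j/\gamma_j'$ near the zeros of $\gamma_j$. Choose a frame $e_2(t),\dotsc,e_m(t)$ of $\ker\xi(t)$ such that $(\gamma',e_2,\dotsc,e_m)$ is positively oriented. Put
\[
F^\delta:=\gamma(h)+\delta\sum_{k\ge2}F_k\,e_k(h).
\]
For small $\delta>0$, this is $F$ followed by an orientation-preserving embedding of a box containing $F(M)$. Hence it is an embedding isotopic to $F$. Near the zeros of $\gamma_j(h)$ we have $F_j^\delta=\gamma_j(h)$. Therefore $q_j^\delta:=LF_j^\delta/F_j^\delta$ is smooth and tends uniformly to $q_j$. Fix $\delta$ so small that $(q^\delta_j(x))_j\in\mathcal C$ and the count in Step 3 persists. Rename $F^\delta,q^\delta$ as $F,q$.

\emph{Step 5: choosing the $t_k$.} Fix $x$. If $G_s(\Lambda)F(x)$ were tangent to $F(M)$ for $m$ values of $s$, the tangent space would contain every coordinate axis with $F_j(x)\ne0$. At most one $F_j$ vanishes at $x$, so the tangent space would be the hyperplane $x_j=0$ for that $j$. This is impossible, because $dF_j\ne0$ at the zeros of $F_j$. We may therefore decrease the numbers $k/m$ slightly so that the corresponding vectors are not tangent at $x$, while $(q_j(x))_j$ stays in the corresponding open cone. Both properties hold near $x$. A finite partition of unity now gives $q_j=\sum_kG_{t_k}(\lambda_j)\rho_k$ together with (c).
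\end{proof}

The eigenvalues of $T(\lambda)$ decrease strictly with $\lambda$, and $T(0)1=0$. By (a) and (b), we can fix $\lambda_*\in(\lambda_m,1)$ such that, for $\lambda\le\lambda_*$, the operator $T(\lambda)$ has a kernel only at $0,\lambda_1,\dotsc,\lambda_m$. Each of these kernels is one-dimensional.

\subsection{Systems of springs}

Let $(r,\theta)$ be polar coordinates in a chart, with $d\theta$ the probability measure on $S^{n-1}$. Write $B_r$ for coordinate balls and $\bar u(r)$ for spherical means. A conductivity is \emph{radial with profile $f$} if its energy is
\begin{equation}
\iint\Bigl(f\,u_r^2+\frac{f'}{(n-1)r}|\nabla_\theta u|^2\Bigr)\,d\theta\,dr,
\end{equation}
where $f$ is smooth and $f,f'>0$ for $r>0$. The Euclidean profile is $|S^{n-1}|r^{n-1}$. Linear functions are harmonic for every profile. We allow two kinds of center. At a \emph{regular} center, $f$ is a multiple of $r^{n-1}$ near $0$, so the conductivity is smooth. At a \emph{vertex}, $f(0)>0$ and $f'(0)>0$. A function of finite energy has a value $u(p):=\bar u(0^+)$ at a vertex $p$, since $1/f$ is bounded.

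A \emph{system} consists of a conductivity that is smooth except at finitely many vertices $p_i$, a smooth density $\mu\ge0$ vanishing near them, and numbers $c_i>0$, $s_i\in(0,1)$. We assume $\int\mu+\sum c_i>0$. A \emph{state} is a function $u$ of finite energy together with numbers $y_i$. Put
\[
E=\int A(du,du)+\sum_i\frac{c_i}{s_i}(y_i-u(p_i))^2,\qquad Q=\int u^2\mu+\sum_ic_iy_i^2 .
\]
Thus a mass $c_i$ is attached to $p_i$ by a spring. The form $Q$ is compact relative to $E+Q$, and the eigenvalue problem for $E$ relative to $Q$ reads
\begin{equation}\label{E:system}
Lu=\lambda\mu u+\sum_i\lambda c_iy_i\,\delta_{p_i},\qquad u(p_i)=(1-s_i\lambda)y_i .
\end{equation}

The constants in the next estimate do not depend on the profile. This is what will control the inside of a thin finger.

\begin{lemma}\label{L:radial}
Suppose the conductivity is radial on $B_{r_1}$, and $\mu=\mu(r)\,dr\,d\theta$ vanishes near the center. Let $\lambda\ge0$, and suppose $\vartheta:=\lambda\int_0^{r_1}(r\mu/f)\,dr\le\frac12$. The finite energy solutions of $Lu=\lambda\mu u$ of spherical degree $l\ge1$ are $\beta_l(r)Z_l(\theta)$, with $Z_l$ a spherical harmonic and $\beta_l>0$ for $r>0$. With $k_l=l(l+n-2)/(n-1)$ and $w_l=r\beta_l'/\beta_l$,
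\begin{equation}\label{E:beta}
1-\vartheta\le w_l\le k_l,\qquad\frac{\beta_l(r)}r\le e^{2\vartheta}\frac{\beta_l(r')}{r'}\quad(r\le r').
\end{equation}
There are $C_0$ and $k$, depending only on $n$, such that every solution $u$ and every $\xi\in\R^n$ satisfy
\begin{equation}\label{E:dev}
\sup_{B_{r_1}}|\nabla(u-\bar u)-\xi|\le\dev(u,\xi,r_1)+C_0\vartheta|\xi|,
\end{equation}
where $\dev(u,\xi,r):=C_0\|r^{-1}(u-\bar u)(r,\cdot)-\xi\cdot\theta\|_{H^k(S^{n-1})}$. If $\vartheta=0$, then $\dev$ is nondecreasing in $r$.
\end{lemma}

\begin{proof}
The equation is $(f\beta_l')'=(k_lf'/r-\lambda\mu)\beta_l$, that is,
\[
w_l'=(k_l-w_l)\frac{f'}f-\frac{w_l(w_l-1)}r-\frac{\lambda r\mu}f .
\]
At a regular center $w_l(0)=l\in[1,k_l]$. At a vertex the indicial roots are $0$ and $1$, and finite energy selects $w_l(0)=1$. Since $w_l'<0$ when $w_l>k_l$, we have $w_l\le k_l$. As long as $w_l>0$, the function $d=(1-w_l)_+$ satisfies $d'\le-w_ld/r+\lambda r\mu/f$. Hence $d\le\vartheta\le\frac12$ and $\int(d/r)\,dr\le2\vartheta$, which gives \eqref{E:beta}.

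Normalize $\beta_l(r_1)=r_1$. By \eqref{E:beta}, $|\nabla(\beta_lZ_l)|\le Cl^{C}\|Z_l\|_{L^2}$ with $C=C(n)$. As $k_1=1$, both $\beta_1/r$ and $\beta_1'$ are $1+O(\vartheta)$. Summing over $l$ gives \eqref{E:dev}. If $\vartheta=0$, then $\beta_1=r$ and each $\beta_l/r$ is nondecreasing.
\end{proof}

We apply \eqref{E:dev} to maps componentwise, with a matrix in place of $\xi$.

Next, let $B$ be a smooth region with no vertex on its boundary. Call $B$ \emph{subcritical} if $E-\lambda_*Q$ is coercive on states supported in $B$. For $0\le\lambda\le\lambda_*$, minimizing the contribution of $B$ to $E-\lambda Q$ with given boundary values then defines the Dirichlet-to-Neumann form $N(\lambda)$ on $H^{1/2}(\partial B)$.

\begin{lemma}\label{L:stable}
Fix a system of which $\lambda_*$ is not an eigenvalue. Replace a subcritical region $B$ by another with the same boundary, so that $N(\lambda)$ changes in norm by at most $\delta$ for $0\le\lambda\le\lambda_*$. For small $\delta$, the number of eigenvalues in $[0,\lambda_*]$ is unchanged, and each moves by $O(\delta)$. Each new eigenstate, normalized outside $B$, is there within $O(\delta)$ of an old one. This holds in the energy norm, and in the Lipschitz norm outside any fixed neighborhood of $\bar B$.
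\end{lemma}

\begin{proof}
On states outside $B$, let $a(\lambda)$ be the exterior part of $E-\lambda Q$ plus $N(\lambda)$. Its kernel is the $\lambda$-eigenspace, and its index is the number of eigenvalues below $\lambda$. Its inverse is a compression of $(E-\lambda Q)^{-1}$, and so has norm $O(1/d)$ at distance $d$ from the spectrum. Hence, for $d\ge C\delta$, the new form is invertible and has the same index. This locates the new eigenvalues. A new eigenstate $u$ then satisfies $a(\lambda_j)u=O(\delta)$, so it is within $O(\delta)$ of the kernel. The Lipschitz bound follows from interior estimates and, near vertices, from \eqref{E:system} and \eqref{E:dev}.
\end{proof}

Call a Lipschitz map $\Phi:M\to\R^m$ \emph{tame} if it is injective and each point has a chart and a linear map $\Pi:\R^m\to\R^n$ with $\|d(\Pi\Phi)-I\|_{L^\infty}<1$ in that chart. Tameness is open in the Lipschitz norm, and a smooth tame map is an embedding. Call two tame maps \emph{equivalent} if they are joined by a polygonal path of tame maps. Equivalent smooth embeddings are isotopic. To see this, mollify the path at a small scale. The convex conditions on $d(\Pi\Phi)$ survive and give immersions that are injective on balls of a fixed radius, while uniform closeness separates the remaining pairs of points.

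Suppose a system has exactly $m+1$ eigenvalues in $[0,\lambda_*]$, and that they satisfy $0=\lambda_0<\dotsb<\lambda_m<\lambda_*$. The eigenstates for $\lambda_1,\dotsc,\lambda_m$, with any normalization, give a map $\Phi:M\to\R^m$ and, from the numbers $y_i$, points $Y_i\in\R^m$. Put $v_i=\Lambda Y_i$. The $i$th \emph{string} is the segment
\[
\sigma_i:=\{Y_i-\tau v_i\mid0\le\tau\le s_i\},
\]
which joins its \emph{tip} $Y_i$ to $\Phi(p_i)$. A \emph{hit} is a point $q$, not a vertex, such that $\Phi(q)$ lies on a string. We call such a system \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] The map $\Phi$ is tame. For each vertex $p_i$ there are a radial ball $B_{r_1}$ on which $\mu=0$, and linear maps $D:\R^n\to\R^m$, $\Pi:\R^m\to\R^n$, with
\begin{equation}\label{E:good}
\Pi D=I,\qquad\Pi v_i=0,\qquad|\Pi|\dev(\Phi,D,r_1)<\tfrac12 .
\end{equation}
\item[(A2)] The strings are pairwise disjoint, and no tip lies on $\Phi(M)$.
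\item[(A3)] At each hit $q$ on $\sigma_i$, we have $v_i\notin d\Phi(T_qM)$ and $q\notin\supp\mu$.
\end{enumerate}
By Lemma \ref{L:radial}, the radius $r_1$ may be decreased at will. Near $p_i$ we have $f\bar\Phi'=-c_iv_i$, so \eqref{E:good} gives $|d(\Pi\Phi)-I|<\frac12$ on $B_{r_1}$. Thus projection along $v_i$ is injective near $p_i$, and by (A3) also near each hit on $\sigma_i$. It follows that there are finitely many hits. It also follows that (A1)--(A3) survive Lipschitz-small changes of the eigenfunction map and small changes of the $Y_i$ and $\Lambda$, and that such changes do not increase the number of hits.

\subsection{Passing to finitely many springs}

\begin{proposition}\label{P:discrete}
There is an admissible system whose map $\Phi$ is equivalent to $F$.
\end{proposition}

\begin{proof}
\emph{Step 1: the system.} Take the data of Proposition \ref{P:model}, give $M$ the metric of $A$, and let $R\to0$. Divide $M$ into cells of diameter $O(R)$, each containing disjoint balls of radius $4R$, one for each $k$. Assign to the $k$th ball the integral of $\rho_k$ over the cell, and discard the ball if this is zero. We obtain balls $B(o_i,4R)$ with types $k(i)$ and masses $c_i=O(R^n)$. Change $A$ inside these balls so that it is Euclidean in normal coordinates on $B(o_i,2R)$. The resulting conductivity tends to $A$ in $C^1$. Call its operator $L_R$.

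Choose parameters $p_i\in B(o_i,R/2)$ and $\ell_i$ with $|\ell_i-t_{k(i)}|<R$. All estimates will be uniform in these choices. Put $\kappa=R^{1+1/n}$, and fix a vertex profile $f_1$ that is Euclidean for $r\ge\frac12$. About each $p_i$ use the profile $f(r)=\kappa^{n-1}f_1(r/\kappa)$. With $\Gamma(r)=\int_r^\infty dr/f$, we have
\begin{equation}\label{E:Gamma}
c_i\Gamma(0)=o(1),\qquad c_i|\Gamma'|=O(R^n\kappa^{1-n})=O(R^{1/n}).
\end{equation}
Put $s_i=\ell_i-c_i\Gamma(0)$ and $\mu=0$.

\emph{Step 2: an equivalent equation.} Let $u=\sum r^lZ_l$ be a Euclidean harmonic function near $p_i$. Put
\[
W_iu:=\sum_{l\ge2}\alpha_l\,\kappa^{2l+n-2}r^{2-n-l}Z_l,\qquad\alpha_l:=\frac{l-w_l(\kappa)}{l+n-2+w_l(\kappa)}\in(-1,1).
\]
These coefficients match logarithmic derivatives at $r=\kappa$, so $u+W_iu$ continues into $B_\kappa$ as a solution for the profile $f$. No correction is needed in degree one, since $w_1=1$. For an arbitrary $u$, define the $Z_l$ by orthogonal projection onto harmonic polynomials, using a smooth radial weight supported in $R/4<r<R/2$ and scaled with $R$. Write $u_i=Z_0$, let $\chi_i=\chi(r/R)$, and define
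\[
T_R(\lambda)u:=L_Ru+\sum_i[L_R,\chi_i]\bigl(W_iu+c_iG_{\ell_i}(\lambda)u_i\Gamma\bigr).
\]
The commutators are supported in $R/2\le r\le R$, so an element $u$ of the kernel is harmonic for $r<R/2$. For $\lambda\le\lambda_*$, the kernel corresponds bijectively to the solutions $(\varphi,y)$ of \eqref{E:system}, through
\begin{equation}\label{E:recover}
\varphi=u+\sum_i\chi_i\bigl(W_iu+\lambda c_iy_i\Gamma\bigr)\quad\text{outside the balls }B_\kappa,\qquad y_i=\frac{u(p_i)}{1-\ell_i\lambda}.
\end{equation}
To invert this correspondence, split $\varphi$ into its regular and singular harmonic parts on each annulus $\kappa<r<R$.

\emph{Step 3: convergence.} Fix $p\in(n,\infty)$. The term $[L_R,\chi_i]W_iu$ is bounded pointwise by the mean of $|\nabla u|$ on $B(p_i,R)$ times
\[
C(\kappa/R)^{n+2}R^{-1}=CR^{2/n}.
\]
So the sum of these terms tends to zero as an operator $W^{1,p}\to L^p$. The densities $\omega_i=-[L_R,\chi_i]\Gamma$ have integral $1$ and size $O(R^{-n})$. Hence $\sum_{k(i)=k}c_i\omega_i$ is bounded and tends weakly to $\rho_k$. By Morrey's inequality and Rellich's theorem, $T_R(\lambda)\to T(\lambda)$ in norm as operators $W^{1,p}\to W^{-1,p}$. The convergence is uniform on $[-1,\lambda_*]$ and holds also for the $\lambda$-derivatives.

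The kernels of $T$ are one-dimensional and $T'(\lambda)$ is negative definite. By Lyapunov--Schmidt reduction, $T_R$ has a kernel at exactly one value near each of $0,\lambda_1,\dotsc,\lambda_m$ and nowhere else in $[-1,\lambda_*]$, and these kernels are one-dimensional. Normalized by fixed linear functionals, the nonconstant kernel elements form a map $U$ tending to $F$ in $W^{1,p}$. As $L_RU$ is bounded in $L^p$, $U$ is bounded in $W^{2,p}$, and so $U\to F$ in $C^1$.

Let $D_i=dF(p_i)$. Since $dU-D_i=o(1)$ on $B(p_i,R)$, the coefficients of $U$ satisfy $\|Z_l\|\le o(1)(R/2)^{1-l}$ for $l\ge2$. Thus $\nabla(\chi_iW_iU)=o(1)$ for $r\ge\kappa$, and $\dev(\Phi,D_i,\kappa)=o(1)$. By \eqref{E:dev}, \eqref{E:Gamma}, and \eqref{E:recover}, $\Phi\to F$ in the Lipschitz norm. So $\Phi$ is tame and equivalent to $F$. By Proposition \ref{P:model}(c), the vectors $v_i=G_{\ell_i}(\Lambda)U(p_i)$ stay a fixed distance from the image of $D_i$. This gives (A1). It also shows that $\sigma_i$ has no hit in the closure of $B(o_i,2R)$, where projection along $v_i$ is injective.

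\emph{Step 4: general position.} Fix $i$ and vary only $z=(p_i,\ell_i)\in\R^{n+1}$. The terms $(\partial_zT_R)(\lambda_j)U_j$ are $O(R^{-1})$ and supported in $B(o_i,2R)$. By the Sobolev inequality, their $W^{-1,p}$ norms are $O(R^{n/p})$. The implicit function theorem gives $\partial_z\Lambda=o(1)$, and $\partial_zU=o(1)$ uniformly on $M$. By \eqref{E:recover} and its continuation into the balls $B_\kappa$, the other strings and the points $\Phi(x)$ with $x\notin B(o_i,2R)$ have $z$-derivative $o(1)$. On the other hand, $Y_i=(I-\ell_i\Lambda)^{-1}U(p_i)$, so
\[
\partial_z(Y_i-\tau v_i)=(I-\tau\Lambda)(I-\ell_i\Lambda)^{-1}\,[\,D_i\ \ v_i\,]+o(1),
\]
which is uniformly injective. Fix a small $R$, and consider
\[
Y_i-\tau v_i-\Phi(x),\qquad Y_i-\Phi(x),\qquad Y_i-\tau v_i-(Y_j-\tau'v_j)\quad(j\ne i),
\]
where $x\notin B(o_i,2R)$ is not a vertex. Each of these maps has injective $z$-derivative. Locally, a linear projection therefore turns it into a submersion to $\R^{n+1}$. Apply parametric transversality on a countable cover. For almost every $z$, the first map has injective $(\tau,x)$-derivative at its zeros. The other two have no zeros, as they depend on fewer than $n+1$ further variables. By Fubini's theorem, almost every choice of all the parameters satisfies (A2) and (A3).
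\end{proof}

\subsection{Replacing strings by fingers}

One construction serves two purposes. A finger of negligible mass pushes a sheet of $M$ past the tip of a string, and a finger of mass $c_i$ replaces the string.

\begin{proposition}\label{P:finger}
In an admissible system, let $q$ be either
\begin{enumerate}
\item[(H)] the hit nearest the tip on some string, or
\item[(V)] a vertex whose string has no hits.
\end{enumerate}
Then there is an admissible system with an equivalent map. In case \textup{(H)} it has the same vertices and fewer hits. In case \textup{(V)} it has one vertex fewer and no more hits.
\end{proposition}

\begin{proof}
\emph{Step 1: preparation.} In case (H), we first make the conductivity Euclidean near the hit. In normal coordinates at $q$, make it Euclidean on $B_R$ and interpolate on $B_{2R}$. The coefficients change by $O(R^2)$ and their derivatives by $O(R)$. On a fixed small ball, $N$ changes by $O(R^{n+2})$. By Lemma \ref{L:stable} and the $W^{2,p}$ estimate with $p>n$, the strings move by $o(R)$, and $\Phi$ changes by $O(R^{1+n/p})=o(R)$ in the Lipschitz norm. Either the hit disappears, and we are done, or it stays in $B_{R/2}$. We take it as the new center.

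In both cases the conductivity is now radial about $q$, with a profile $f_0$, on a ball $B_{r_1}$ where $\mu=0$. Let $Y$ be the tip and $v=\Lambda Y$. Then $Y=\Phi(q)+sv$ for some $s\in(0,1)$, and so $v=G_s(\Lambda)\Phi(q)$. Decreasing $r_1$, we may assume that \eqref{E:good} holds for $v$, with $D=d\Phi(q)$ in case (H), and that $\Phi(\bar B_{r_1})$ meets no other string. The segment $S=[\Phi(q),Y]$ has positive distance from $\Phi(M\setminus B_{r_1})$ and from the other strings. Fix $R_0<r_1/4$, small compared with this distance. In case (V), let $c$ be the mass at $q$, and require also that
\[
s_0:=s+c\int_0^{R_0}\frac{dr}{f_0}<1 .
\]

\emph{Step 2: the finger.} Let $R\to0$, and put $\eps=R^{5/2}$ and $b(r)=1-\chi(r/\eps)$. In case (H), put $c=R^{3n}$. In case (V), delete the spring and its mass. On $B_{r_1}$ define a new profile and density by
\begin{equation}
\frac1f=\frac1{f_0}+\frac{a}{cR}\chi(r/R)\quad(r\ge\eps/2),\qquad\mu=c\,b'(r)\,dr\,d\theta,
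\end{equation}
and continue $f$ inward to a regular center. The number $a\asymp1$ is fixed by the condition
\[
\int\psi\,db=s,\qquad\text{where}\quad\psi(r):=\frac aR\int_r^\infty b(t)\chi(t/R)\,dt .
\]
The mass lies in the shell $\eps/2\le r\le\eps$, where $c/f\asymp R^{-1}$. Hence
\begin{equation}\label{E:overshoot}
\vartheta=O(R^{3/2}),\qquad\psi(0)-s\asymp R^{3/2}.
\end{equation}

\emph{Step 3: the radial solution.} Let $0\le\lambda\le\lambda_*$, and let $u(r)$ be the radial solution with $u(0)=1$. It satisfies $-fu'=c\lambda\int_0^ru\,db$, so $u=1+O(R^{3/2})$ on $[0,\eps]$. Put $V=\lambda\int u\,db$. Then $-fu'=c(Vb+O(R^{3/2}))$, with no error outside the shell. Integrating,
\begin{equation}\label{E:profile}
u(r)=u(R_0)+V\Psi(r)+e(r),\qquad e=O(R^3),\quad e'=O(R^{1/2}),
\end{equation}
where $\Psi(r)=\int_r^{R_0}cb/f=\psi(r)+\int_r^{R_0}cb/f_0$. The number $\tilde s=\int\Psi\,db$ is $s+O(R^3)$ in case (H) and $s_0+o(1)$ in case (V). Integrating \eqref{E:profile} against $db$ gives
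\begin{equation}\label{E:force}
u(R_0)=1-\lambda\tilde s+o(1),\qquad V=\bigl(G_{\tilde s}(\lambda)+O(R^3)\bigr)u(R_0).
\end{equation}
In particular $u>0$ on $\bar B_{R_0}$, so the new ball $B_{R_0}$ is subcritical. So is the old one, which has no mass in case (H) and satisfies $\lambda_*s_0<1$ in case (V).

\emph{Step 4: the effect outside.} Both forms $N(\lambda)$ on $\partial B_{R_0}$ are diagonal in spherical harmonics. In degree zero the new value is $-cV/u(R_0)$. The old value is $0$ in case (H) and $-cG_{s_0}(\lambda)$ in case (V). In degree $l\ge1$, normalize the new and old solutions by $\beta_l(R_0)=\beta_l^0(R_0)=1$. They solve the same equation on $[R,R_0]$. By the Wronskian identity and \eqref{E:beta}, the two values differ by
\[
f_0(R)\,\beta_l(R)\beta_l^0(R)\,\frac{w_l(R)-w_l^0(R)}R=O\bigl(Rf_0(R)\,k_l\,\beta_l^0(R_0/2)\bigr).
\]
Interior regularity for the fixed old operator bounds $k_l\beta_l^0(R_0/2)$ uniformly in $l$. Thus Lemma \ref{L:stable} applies with $\delta=O(R^3)$ in case (H), where $Rf_0(R)=O(R^n)$, and with $\delta=o(1)$ in case (V).

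\emph{Step 5: tameness.} Let $\hat\Phi$ be the new map. By \eqref{E:profile} and \eqref{E:force}, its spherical means on $B_{r_1}$ have the form
\begin{equation}\label{E:mean}
X+\Psi(r)\hat v+e(r),\qquad X=\bar\Phi(R_0)+O(\delta),\quad\hat v\to v,
\end{equation}
with $e$ as in \eqref{E:profile}. Choose $\hat\Pi\to\Pi$ with $\hat\Pi\hat v=0$. This projection removes the steep term $\Psi\hat v$. By \eqref{E:dev}, \eqref{E:good}, and \eqref{E:overshoot}, both $|d(\hat\Pi\hat\Phi)-I|$ and $|d(\hat\Pi\Phi)-I|$ are at most $\frac12$ on $B_{r_1}$ for small $R$. The same bound holds for each $\Phi_t=(1-t)\Phi+t\hat\Phi$, $0\le t\le1$, which is therefore injective on $B_{r_1}$.

Outside $B_{2R_0}$ we have $\Phi_t\to\Phi$ in the Lipschitz norm. By \eqref{E:dev} and \eqref{E:mean}, $\Phi_t(B_{2R_0})$ lies within $CR_0+o(1)$ of $S$, with $C$ independent of $R_0$. By the choice of $R_0$, it misses $\Phi_t(M\setminus B_{r_1})$ and the other strings. Hence every $\Phi_t$ is tame. The other strings have no hits in $B_{r_1}$, and outside $B_{r_1}$ the conditions (A1)--(A3) persist with no increase in the number of hits. This proves case (V).

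\emph{Step 6: the hit is removed.} In case (H), the mean value property gives $\bar\Phi(R_0)=\Phi(q)$. Hence $X=\Phi(q)+O(R^3)$ and $\hat v=v+O(R^3)$. The new string lies within $O(R^3)$ of the ray $\{Y-\tau v\mid\tau\ge0\}$, so on it $\hat\Pi$ takes the value $\hat\Pi\hat\Phi(q)+O(R^3)$. Since $|\hat\Pi\hat\Phi(x)-\hat\Pi\hat\Phi(q)|\ge|x|/2$, a hit $x\in B_{r_1}$ would have $|x|=O(R^3)<\eps/2$. For such $x$,
\[
\hat\Phi(x)=Y+(\psi(0)-s)v+O(R^3).
\]
By \eqref{E:overshoot}, this point lies beyond the tip, at distance $\asymp R^{3/2}$ from the ray. So $B_{r_1}$ contains no hit.
\end{proof}

\subsection{Final steps}

It remains to make the density equal to the Riemannian volume.

\begin{lemma}\label{L:metric}
Suppose that $A$ and $\mu>0$ are smooth and that $Lu=\lambda\mu u$ has eigenvalues $\lambda_1<\dotsb<\lambda_{m+1}$. Then its first $m$ nonconstant eigenfunctions are $C^1$ limits of multiples of $\varphi_1,\dotsc,\varphi_m$ for Riemannian metrics with $\lambda_1<\dotsb<\lambda_{m+1}$.
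\end{lemma}

\begin{proof}
Multiply $\mu$ by a constant so that $\nu=\mu-dV_A>0$. Write $\nu=\sum\eta_k^2\nu$, a finite sum with each $\eta_k$ smooth and supported in a chart. It suffices to remove one term $\eta^2\nu$ from the difference $\mu-dV_A$ with an arbitrarily small effect on the eigenvalues and, in $C^1$, on the eigenfunctions.

Let $\alpha=(n-1)/(n-2)$, and let $I(\tau)$ be the mean of $e^{\tau\cos t}$ over a period. The function $\log I$ is even and has positive second derivative, and $I(\tau)\sim e^\tau/\sqrt{2\pi\tau}$ as $\tau\to\infty$. It follows that $I(\alpha\tau)/I(\tau)^\alpha=1+\Theta(\tau)^2$ for an odd diffeomorphism $\Theta$ of $\R$. Define $\tau(x)$ by $\Theta(\tau)=\eta\,(\nu/dV_A)^{1/2}$, and put $b(x,t)=e^{\tau(x)\cos t}/I(\tau(x))$. Then $b$ has mean $1$ in $t$, and $b^\alpha dV_A$ has mean $dV_A+\eta^2\nu$. In the chart, set
\[
P^{ij}=A^{ij}-\frac{A^{i1}A^{1j}}{A^{11}},\qquad A_\eps=A+\bigl(b(x,x^1/\eps)-1\bigr)P,\qquad\mu_\eps=\mu+dV_{A_\eps}-dV_A-\eta^2\nu .
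\]
These coefficients are uniformly bounded and uniformly positive, and $dV_{A_\eps}=b^\alpha dV_A$. The term $\eta^2\nu$ has been removed from $\mu_\eps-dV_{A_\eps}$.

Since $P^{1j}=0$, for fixed smooth $u$ both $(L_\eps-L)u$ and $(\mu_\eps-\mu)u$ are smooth functions of $(x,x^1/\eps)$, periodic with mean zero in the last variable. They are therefore bounded, and of the form $\dv O(\eps)+O(\eps)$ with errors in the supremum norm.

Consequently, weak $H^1$ limits of new eigenfunctions with bounded eigenvalues are old eigenfunctions, and orthonormality passes to the limit. Conversely, each old eigenfunction solves the new equation up to $O(\eps)$ in $H^{-1}$. Hence the eigenvalues converge. For $j\le m$, simplicity shows that the change in $\lambda_j$ is $O(\eps)$ and that the difference $e$ of the eigenfunctions is $O(\eps)$ in $H^1$. The De Giorgi--Nash--Moser estimate gives $\|e\|_{C^\beta}=O(\eps)$ for some $\beta>0$. On a ball of radius $\eps$, then, $e$ has oscillation $O(\eps^{1+\beta})$, while $L_\eps e=O(1)$ and the rescaled coefficients are uniformly smooth. The interior gradient estimate gives $|\nabla e|=O(\eps^\beta)$.
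\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Start with the system of Proposition \ref{P:discrete}. Apply Proposition \ref{P:finger} finitely many times, first to remove the hits and then to remove the vertices. We obtain a smooth conductivity and a smooth density $\mu\ge0$ whose map $\Phi$ is a smooth embedding isotopic to $F$. Add a small positive density to $\mu$, which changes $\Phi$ little in $C^1$, and apply Lemma \ref{L:metric}. Normalizing the eigenfunctions multiplies the coordinates by positive constants and preserves the isotopy class.
\end{proof}

\section{Proof of Theorem \ref{T:surfaces}}

On a surface, a metric is a conformal structure together with a positive density, and the energy depends only on the former. We show that a thin handle can be attached along a chord of the image.

\begin{lemma}\label{L:handle}
Let $M$ be a Riemannian surface with $\lambda_m<\lambda_{m+1}$ that is embedded by $\Phi=\Phi^m$. Suppose that the chord $[\Phi(p),\Phi(q)]$, $p\ne q$, meets $\Phi(M)$ only at its ends, and let $\pi$ be the orthogonal projection along it. Let $D_p,D_q$ be the differentials of $\Phi$ in conformal coordinates $z,w$ centered at $p,q$. Assume that
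\begin{equation}\label{E:twist}
a\,\pi D_p+b\,\pi D_q\ \text{ is injective whenever }a,b\ge0,\ a+b>0.
\end{equation}
Then the surface obtained by attaching a handle through $w=\eps z/|z|^2$ has a metric with $\lambda_m<\lambda_{m+1}$ for which $\Phi^m$ is an embedding. Up to a linear map, this embedding is arbitrarily $C^1$-close to $\Phi$ away from $p,q$, and the handle is arbitrarily close to the chord.
\end{lemma}

\begin{proof}
Cut the density off on small discs about $p$ and $q$. By $W^{2,p}$ estimates this changes the span of the first $m$ eigenfunctions little in $C^1$, so the hypotheses persist. Rescale so that the density vanishes on $|z|\le1$ and $|w|\le1$. Replace these discs by the annulus $\eps\le|z|\le1$, with zero density. It is a cylinder of length $\ell=|\log\eps|$. By Fourier series, its Dirichlet-to-Neumann form differs from that of the two discs by $O(1/\ell)$.

The proof of Lemma \ref{L:stable} applies with any $\lambda_*\in(\lambda_m,\lambda_{m+1})$. As all the mass lies outside the annulus, orthonormality passes to the limit. So the gap persists, and a basis of the new span gives a map $\Phi_\eps$ tending to $\Phi$ outside the discs. On the annulus $\Phi_\eps$ is harmonic. Writing $z=\sqrt\eps\,e^{-t}\theta$ and $w=\sqrt\eps\,e^t\theta$ with $\theta\in S^1$, we have
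\begin{equation}\label{E:neck}
\Phi_\eps=X+\frac t\ell\,V+U(z)+W(w),
\end{equation}
where $U,W$ are harmonic on the unit disc and vanish at $0$. As $\eps\to0$, $X$ tends to the midpoint of the chord, $V\to\Phi(q)-\Phi(p)$, $U\to\Phi-\Phi(p)$, and $W\to\Phi-\Phi(q)$. In particular, $\Phi_\eps\to\Phi$ in $C^1$ away from $p,q$. Let $\pi_\eps$ be the projection along $V$.

We claim that $\Phi_\eps$ embeds the neck $\{|z|,|w|\le r_0\}$ for a small fixed $r_0$. Where $t\le-K$, the $z$-derivative of $\pi_\eps\Phi_\eps$ is $\pi D_p+O(r_0+e^{-2K})+o(1)$. So, for a large fixed $K$, this part of the neck is embedded, and likewise the part $t\ge K$. On $|t|\le K+1$, after an affine rescaling of $\R^m$, the map \eqref{E:neck} converges in $C^1$ to
\[
(t,\theta)\longmapsto\bigl(t,\,(e^{-t}\pi D_p+e^t\pi D_q)\theta\bigr).
\]
This is an embedding by \eqref{E:twist}, so the middle part is embedded too.

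Suppose two distinct points of the neck, with $t\le t'$, have the same image. Then $t<K$ and $t'>-K$. With $d=\max(|t|,|t'|)$, equation \eqref{E:neck} gives
\[
d-K\le t'-t\le C\ell\sqrt\eps\,e^d\le C\ell r_0 .
\]
For small $r_0$ and $\eps$ this forces $d<\ell/4$. Then $\ell\sqrt\eps\,e^d\le\ell\eps^{1/4}\to0$, so $d\le K+1$, a contradiction. This proves the claim.

For $r_1\ll r_0$, the image of $\{|z|,|w|\le r_1\}$ lies near the chord and misses the image of the complement of the neck. Hence $\Phi_\eps$ is an embedding. Adding a small positive density gives the metric.
\end{proof}

The hypotheses are open, so the lemma can be applied successively to disjoint chords. If $m=4$, it is enough that $\pi D_p$ and $\pi D_q$ be injective with distinct images. These images meet in a line, and \eqref{E:twist} holds once $w$ is rotated so that the two preimages of this line differ. This can be done for either orientation of $w$.

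We use the following result here and in the next section.

\begin{theorem}[Uhlenbeck \cite{uhlenbeck}]\label{T:uhlenbeck}
Let $n\ge2$ and $k\ge1$. For a dense set of metrics on $M$, the eigenvalues $\lambda_1,\dotsc,\lambda_k$ are simple, and their eigenfunctions are Morse functions with $0$ as a regular value.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:surfaces}]
\emph{Orientable surfaces.} On the round sphere, $\lambda_3<\lambda_4$ and $\Phi^3$ is a multiple of the inclusion. Take $k$ vertical chords, with coordinates at their ends related by reflection in the equator. Then $\pi D_p=\pi D_q$ is injective. Lemma \ref{L:handle} gives a surface in $\R^3$ of genus $k$.

\emph{Even nonorientable genus.} Approximate the round metric on $S^2$ by metrics with $\lambda_4<\lambda_5$, using Theorem \ref{T:uhlenbeck}. Along a subsequence, and up to a linear map, $\Phi^4$ converges in $C^1$ to $x\mapsto(x,Z(x))$, where $Z\ne0$ is a spherical harmonic of degree two. Choose $k\ge1$ points $p$ at which $dZ\ne0$ and the values of $Z$ are distinct, and join each to $q=-p$. Since $Z$ is even, the chords are disjoint and meet the surface only at their ends. The projected tangent planes are the graphs of $dZ_p$ and $-dZ_p$, which are distinct. These properties hold for the approximating metrics. Attaching orientation-reversing handles gives the nonorientable surface of Euler characteristic $2-2k$.

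\emph{Odd nonorientable genus.} On $\R P^2=S^2/\{\pm1\}$, multiply the round metric by $1-\tau P_2(x_3)$. To first order in $\tau>0$, the five-dimensional first eigenspace splits with eigenvalues $6(1+\tau(2-j^2)/7)$, where $j=0,\pm1,\pm2$ is the azimuthal number. Thus $\lambda_4<\lambda_5$ for small $\tau$. Up to a linear map, $\Phi^4$ converges as $\tau\to0$ to the standard embedding
\[
[\zeta,x_3]\longmapsto(\zeta^2,\,x_3\zeta)\in\mathbb C^2,\qquad\zeta=x_1+ix_2 .
\]
Points $(u,v)$ of its image satisfy $|v|^2=|u|(1-|u|)$. So the chord from $(1,0)$ to $(\frac12,\frac12)$ meets the image only at its ends. The tangent planes there are spanned by $(0,1),(2i,0)$ and by $(1,0),(i,i/2)$. Neither contains the chord, and together they span $\R^4$, so their projections are distinct planes. The symmetries $(u,v)\mapsto(e^{2i\alpha}u,e^{i\alpha}v)$, $0\le\alpha<\pi$, give any number $k\ge0$ of disjoint copies of this chord. For small $\tau$, Lemma \ref{L:handle} gives the surface of Euler characteristic $1-2k$.
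\end{proof}

\section{Proof of Theorem \ref{T:torus}}

The argument uses a height function, as in the study of total curvature of knotted surfaces \cite{lr,km}. The number of critical points of $\varphi_1$ is not controlled, and Courant's theorem takes the place of such a bound. We recall that a knotted torus in $S^3$ bounds a solid torus with knotted core, and that every essential simple closed curve on it, other than a meridian, is knotted \cite{rolfsen}.

\begin{proof}[Proof of Theorem \ref{T:torus}]
The possible spans of $\varphi_1,\varphi_2,\varphi_3$ form a Grassmannian, which is connected, and each of them gives an embedding. So it suffices to treat one basis. Approximate the metric as in Theorem \ref{T:uhlenbeck}, and pass to a subsequence along which the eigenfunctions converge in $C^1$. This reduces the proof to the case where $h=\varphi_1$ is Morse and $0$ is a regular value.

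By Courant's theorem, $\{h>0\}$ and $\{h<0\}$ are connected. By the eigenvalue equation, all local minima are negative and all local maxima are positive. A small perturbation of the height function $h$ preserves these properties and makes the critical values distinct.

Consider the Reeb graph of $h$, whose points are the components of the level sets. Extrema give vertices of degree one, and saddles give vertices of degree three. On the torus there are as many saddles as extrema, so the graph has exactly one cycle $Z$. At a local minimum of $h|_Z$, the third edge descends into a tree. This tree contains a local minimum of $h$, and hence a point where $h<0$. Likewise, the tree attached at a local maximum of $h|_Z$ contains a point where $h>0$.

Suppose that $h|_Z$ has two local minima $a_1,a_2$. Choose local maxima $b_1,b_2$ on the two arcs between them. The connected set $\{h<0\}$ meets the trees at $a_1$ and $a_2$, so it contains $b_1$ or $b_2$. The connected set $\{h>0\}$ meets the trees at $b_1$ and $b_2$, so it contains both $b_1$ and $b_2$. This is a contradiction.

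Thus $Z$ consists of two monotone arcs. It lifts to a simple closed curve $C$ on the torus whose height has one local minimum and one local maximum, so $\Phi^3(C)$ is unknotted. A level circle $C'$ over an interior point of an edge of $Z$ has a planar image, which is also unknotted. The curves $C$ and $C'$ cross exactly once. Hence both are essential and they are not both meridians, so the torus is unknotted.
\end{proof}

\begin{remark}
We have not determined which isotopy classes occur for surfaces of higher genus in $\R^3$, or for surfaces in $\R^4$. Our constructions also give no bounds on curvature or injectivity radius, and it would be interesting to know how much geometry a given isotopy class requires.
\end{remark}

\end{document}
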